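# AN ANALOGUE OF CAFFARELLI'S CONTRACTION THEOREM FOR McLINDEN'S PROXIMATION, WITH THE EXACT RANGE OF GAMMA WEIGHTS

Claude

*Autonomous unpublished manuscript*

McLinden's analogue of Moreau's proximation assigns to a positive weight vector $z$ the minimizer of $F(x)-\sum z_k\log x_k$, where $F$ is closed convex and satisfies a primal-dual Slater condition. We ask whether such a minimizer, computed with random weights, can reproduce exactly the Gibbs measure of a problem of the same type. This is the measure on the positive orthant with density proportional to $e^{-f(x)}\prod x_k^{a_k}$, where $a_k\ge0$ and $f$ satisfies the same conditions as $F$. For independent gamma weights with shapes $b_k>0$ the answer is complete. In dimension $n\ge2$, a suitable $F$ exists for every $f$ if and only if $b_k\le a_k$ for all $k$. In dimension one the condition is $b\le a+1$. The affirmative part gives a dimension-free Hessian bound for a monotone transport map whose target need not have convex support, and it contains Caffarelli's contraction theorem for the Gaussian measure as a limiting case.

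**1. Introduction.** Let $Q$ be the nonnegative orthant of $R^n$ and $P$ its interior. Let $\mathcal F$ be the class of closed proper convex functions $f$ on $R^n$ such that $P$ meets both $\operatorname{dom}f$ and $\operatorname{dom}f^*$. McLinden [10] showed that for $f\in\mathcal F$ and $z\in P$ the problem

$$(P_z)\qquad \min_{x\in P}\Big\{f(x)-\sum z_k\log x_k\Big\}$$

has exactly one solution, which we denote by $M_f(z)$. He developed the properties of $M_f$ in parallel with those of Moreau's proximation [11], the mapping $\operatorname{prox}_\varphi$ which sends $w\in R^n$ to the solution of

$$(Q_w)\qquad \min_u\Big\{\varphi(u)+\tfrac12|u-w|^2\Big\}.$$

Twenty years later Moreau's side of this parallel acquired a further theorem. Let $\varphi$ be closed convex, with domain having interior points. The Gibbs measure of $(Q_w)$ has density proportional to $\exp\{-\varphi(u)-\frac12|u-w|^2\}$. Caffarelli [2] proved that it is the image of the Gaussian law $N(w,I)$ under a nonexpansive gradient of a convex function. By [11], such gradients are precisely the proximations. Thus sampling from the Gibbs measure is the same as solving another convex problem of the same type with a random parameter.

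We ask whether this is true on McLinden's side, and for which random weights. For $f\in\mathcal F$ and $a\in Q$, define the probability measure

$$\pi_{f,a}(dx)=\text{const}\cdot e^{-f(x)}\prod x_k^{a_k}\,\lambda(dx),\qquad x\in P,$$

where $\lambda$ is Lebesgue measure on the affine hull of $\operatorname{dom}f$. The two conditions defining $\mathcal F$ make the total mass positive and finite, so that the normalization is possible. For $b\in P$, let $\Gamma_b$ be the law of $n$ independent gamma variables with shapes $b_k$, that is,

$$\Gamma_b(dz)=\text{const}\cdot\prod z_k^{b_k-1}e^{-z_k}\,dz .$$

Say that a probability measure $\mu$ on $P$ *generates* a measure $\nu$ if $M_F$ carries $\mu$ to $\nu$ for some $F\in\mathcal F$. The function $F$ may depend on both measures.

There is an obvious guess. If $f(x)=\sum x_k$, then $M_f$ is the identity and $\pi_{f,a}=\Gamma_b$ with $b_k=a_k+1$. When $n=1$ this guess is correct: $\Gamma_b$ generates $\pi_{f,a}$ for every $f\in\mathcal F$ exactly when $b\le a+1$ (Theorem 2). In every higher dimension it is wrong by exactly one. We prove (Theorems 1 and 3) that for $n\ge2$,

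$$\Gamma_b\text{ generates }\pi_{f,a}\text{ for every }f\in\mathcal F\iff b_k\le a_k\ \ \forall k. \tag{1.1}$$

For $a\in P$ the extreme law $\Gamma_a$ has mean $a$, just as the Gaussian law in Caffarelli's theorem has mean $w$.

Two consequences illustrate the affirmative half. Let $a\in P$, and let $X$ have law $\pi_{f,a}$. First, $\Gamma_a$ is carried to the law of $(\log X_1,\dots,\log X_n)$ by the gradient of a convex function $\phi$ satisfying

$$0\le\nabla^2\phi(z)\le\operatorname{diag}(1/z_1,\dots,1/z_n) \tag{1.2}$$

(Corollary 1A). The target here need not be log-concave, and its support need not even be convex. Second, the posterior law of $n$ Poisson means, given positive counts $a_k$ and a log-concave prior density, has the form $\pi_{f,a}$. It is therefore exactly the law of a randomly weighted estimate with a convex penalty, in which each counted event receives an independent exponential weight. The weighted likelihood bootstrap of Newton and Raftery [12] uses such weights to approximate a posterior. Our penalty depends on the counts, and we make no claim about the cost of computing it.

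The closest earlier work is the proof of Caffarelli's theorem by Fathi, Gozlan and Prod'homme [4]. From it we take the plan of preserving log-concavity and log-convexity alternately along an entropic iteration; see also Chewi and Pooladian [3] and Gozlan and Sylvestre [5]. Other extensions of Caffarelli's theorem include [7] and [1], and López-Rivera [8] treats log-Lipschitz perturbations of a one-dimensional gamma law. We know of no earlier form of (1.1) or (1.2).

Two facts allow the plan of [4] to work on the orthant. One is the joint concavity of the function

$$\gamma(x,z)=\sum(z_k\log x_k+z_k-z_k\log z_k)$$

on $P\times P$ [10, Proposition 4]. The other is that the complementarity substitution $z_k=x_ky_k$ makes $\gamma$ linear in $x$ while separating the variables in the measure $\prod z_k^{b_k-1}dz_k$.

After some preparation in §2, the affirmative half of (1.1) is proved in §3. The negative half requires a separate construction, given in §4. In §5 we recover Caffarelli's theorem by letting the shapes tend to infinity.

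Our terminology from convex analysis is that of Rockafellar [14]. Products, quotients, logarithms and inequalities of vectors are taken coordinatewise. For a vector $a$ we write $x^a=\prod x_k^{a_k}$, and $\mathbf 1=(1,\dots,1)$.

**2. Uniqueness and limits of solution mappings.** We use the following results from [10, Theorems 1 and 5]. For $F\in\mathcal F$ and $x,z\in P$,

$$x=M_F(z)\iff z/x\in\partial F(x). \tag{2.1}$$

In particular $M_F(z)M_{F^*}(z)=z$. The function $\phi_F(z)=\max_{x\in P}\{\langle z,\log x\rangle-F(x)\}$ is convex and continuously differentiable on $P$, and

$$\nabla\phi_F=\log M_F,\qquad \phi_F(z)+\phi_{F^*}(z)=\sum(z_k\log z_k-z_k). \tag{2.2}$$

PROPOSITION 1. *Let $\mu$ be a probability measure with positive density on $P$. Let $S,S':P\to P$ be continuous mappings such that $\log S$ and $\log S'$ are gradients of convex functions. If $S$ and $S'$ carry $\mu$ to the same measure, then $S=S'$.*

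*Proof.* By McCann's theorem [9], two gradients of convex functions which carry an absolutely continuous probability measure to the same image agree almost everywhere for that measure. Continuity gives agreement on all of $P$.

PROPOSITION 2. *Let $\mu_j,\nu_j,\mu,\nu$ be probability measures on $P$, with $\mu_j\to\mu$ in total variation and $\nu_j\to\nu$ weakly. If $\mu_j$ generates $\nu_j$ for each $j$, then $\mu$ generates $\nu$.*

*Proof.* For $F\in\mathcal F$, put $x=M_F(z)$, $x'=M_F(z')$ and $s=\log(x/x')-\frac12\log(z/z')$. By (2.1) and the monotonicity of $\partial F$,

$$0\le\langle x-x',z/x-z'/x'\rangle=\sum\Big(z_k+z_k'-2\sqrt{z_kz_k'}\cosh s_k\Big).$$

Since $2\cosh s_k\ge2+s_k^2$, it follows that

$$\sum\sqrt{z_kz_k'}\,s_k^2\le\sum\Big(\sqrt{z_k}-\sqrt{z_k'}\Big)^2.$$

Hence $\log M_F$ is Lipschitz on each compact subset of $P$, with a constant independent of $F$.

Let $M_j=M_{F_j}$ carry $\mu_j$ to $\nu_j$. Choose a compact $K\subset P$ such that $\mu_j(K)>1/2$ and $\nu_j(K)>1/2$ for all large $j$. Then $M_j$ maps some point of $K$ into $K$. By the Arzelà–Ascoli theorem, a subsequence of the $M_j$ converges locally uniformly to a mapping $M:P\to P$, and $M$ carries $\mu$ to $\nu$.

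The set $\{(M(z),z/M(z))\mid z\in P\}$ is cyclically monotone, since the defining inequalities pass to the limit. It therefore lies in graph $\partial F$ for some closed proper convex $F$ [14, Theorem 24.8]. This graph meets $P\times P$, so $F\in\mathcal F$, and $M=M_F$ by (2.1).

**3. An analogue of Caffarelli's Contraction Theorem.** The affirmative result holds for a larger class of random weights, which need not be independent.

THEOREM 1. *Let $b\in P$, let $V:P\to R$ be convex, and suppose that*

$$\mu(dz)=z^{b-\mathbf 1}e^{V(z)}\,dz \tag{3.1}$$

*is a probability measure on $P$. Then $\mu$ generates $\pi_{f,a}$ for every $f\in\mathcal F$ and every $a\ge b$. The mapping $M_F$ which does this is unique. In particular, these conclusions hold for $\mu=\Gamma_b$.*

For the next three lemmas we assume in addition that $\mu$ has finite moments of all orders. We fix a nonempty compact convex set $C\subset P$ of dimension $d$, and let $\lambda$ be Lebesgue measure on its affine hull. Let $\mathcal A$ be the class of continuous convex functions on $C$. We also fix a probability density on $C$ of the form

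$$\rho(x)=x^be^{-f_0(x)},\qquad f_0\in\mathcal A, \tag{3.2}$$

and a number $\tau>0$. For $A\in\mathcal A$, $x\in C$ and $z\in P$, put

$$N_A(z)=\int_Ce^{(\gamma(x,z)-A(x))/\tau}\lambda(dx),\qquad k_A(x,z)=\frac{e^{(\gamma(x,z)-A(x))/\tau}}{N_A(z)},$$

$$\rho_A(x)=\int_Pk_A(x,z)\,\mu(dz).$$

Thus $\rho_A$ is the density obtained by drawing $z$ from $\mu$ and then solving $(P_z)$ for the function $A$ only approximately, at "temperature" $\tau$.

LEMMA 1. *For each $A\in\mathcal A$ the density $\rho_A$ is positive and continuous on $C$, and the function*

$$A^+=A+\tau\log(\rho_A/\rho)$$

*again belongs to $\mathcal A$.*

*Proof.* Given $x\in C$ and $z\in P$, let $\epsilon=1/(1+|z|)$. The subset $x+\epsilon(C-x)$ of $C$ has measure $\epsilon^d\lambda(C)$. On this subset $\gamma(\cdot,z)$ differs from $\gamma(x,z)$ by at most a constant depending only on $C$. Since $A$ is bounded, we obtain $k_A(x,z)\le\text{const}\cdot(1+|z|)^d$. The first assertion follows by dominated convergence.

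Prékopa's theorem [13] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. Since $\gamma(x,z)-A(x)$ is jointly concave, $-\log N_A$ is therefore convex on $P$.

Now substitute $z=xy$ in the integral defining $\rho_A$. We have

$$\gamma(x,xy)=\langle x,\,y-y\log y\rangle,\qquad z^{b-\mathbf 1}dz=x^b\,y^{b-\mathbf 1}dy .$$

Consequently $\rho_A(x)=x^be^{B(x)-A(x)/\tau}$, where

$$e^{B(x)}=\int_P\exp\big\{\tau^{-1}\langle x,y-y\log y\rangle-\log N_A(xy)+V(xy)\big\}\,y^{b-\mathbf 1}dy .$$

For each $y$ the expression in braces is convex in $x$, so $B$ is convex by Hölder's inequality. The factors $x^b$ in $\rho_A$ and $\rho$ cancel, leaving $A^+=\tau(B+f_0)$. This function is convex and continuous.

The passage from $A$ to $A^+$ is a step of iterative proportional fitting. The entropy argument in the next proof is the usual one for that procedure (cf. [15]).

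LEMMA 2. *There exists $A\in\mathcal A$ such that $\int_C|\rho_A-\rho|\,d\lambda\le\tau$.*

*Proof.* Define

$$J(A)=\tau^{-1}\int_CA\rho\,d\lambda+\int_P\log N_A\,d\mu .$$

This is finite, because $|\gamma(x,z)|\le\text{const}\cdot(1+|z|^2)$ for $x\in C$. Jensen's inequality gives

$$\log N_A(z)\ge\int_C\{\tau^{-1}(\gamma-A)-\log\rho\}\,\rho\,d\lambda,$$

so $J$ has a lower bound independent of $A$.

Next,

$$N_{A^+}(z)/N_A(z)=\int_Ck_A(x,z)\,\frac{\rho(x)}{\rho_A(x)}\,\lambda(dx),$$

and the $\mu$-integral of the right side is $1$. By Jensen's inequality again, $\int\log(N_{A^+}/N_A)\,d\mu\le0$. Hence

$$J(A^+)\le J(A)-\int_C\rho\log(\rho/\rho_A)\,d\lambda .$$

By Lemma 1 we may iterate indefinitely, starting from $A=0$. The nonnegative relative entropies on the right then have a finite sum, so they tend to zero. Pinsker's inequality completes the proof.

We extend each $A\in\mathcal A$ by $+\infty$ outside $C$. The extension belongs to $\mathcal F$, since its conjugate is finite everywhere.

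LEMMA 3. *Let $m(z)=\min\{z_k/x_k^2\mid x\in C,\ 1\le k\le n\}$. For every $A\in\mathcal A$ and $z\in P$,*

$$\int_C|x-M_A(z)|^2\,k_A(x,z)\,\lambda(dx)\le 2n\tau/m(z).$$

*Proof.* Write $\bar x=M_A(z)$, and let $\Phi$ be $A-\gamma(\cdot,z)$ minus its value at $\bar x$. This function is strongly convex with modulus $m(z)$ and is minimized at $\bar x$, so $\Phi(x)\ge\frac12m(z)|x-\bar x|^2$.

It remains to recall the familiar bound $\int\Phi\,k_A\,d\lambda\le d\tau$ (cf. [6]). For $0<s\le1$ we have $\Phi(\bar x+s(x-\bar x))\le s\Phi(x)$, whence

$$s^d\int_Ce^{-s\Phi/\tau}d\lambda\le\int_Ce^{-\Phi/\tau}d\lambda .$$

Equality holds at $s=1$, so the left side has nonnegative derivative there. This is the required bound.

*Proof of Theorem 1.* We first show, under the temporary assumptions, that $\mu$ generates $\rho\lambda$. For each $\tau$ choose $A_\tau$ as in Lemma 2. If $\vartheta$ is a function bounded by $1$ with Lipschitz constant at most $1$, then Lemmas 2 and 3 give

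$$\Big|\int\vartheta\rho\,d\lambda-\int\vartheta(M_{A_\tau}(z))\,\mu(dz)\Big|\le\tau+\int\min\big\{2,\sqrt{2n\tau/m(z)}\big\}\,\mu(dz).$$

The right side tends to zero with $\tau$. Proposition 2 therefore shows that $\mu$ generates $\rho\lambda$.

Now consider the general case. Exhaust $P\cap\operatorname{ri}(\operatorname{dom}f)$ by an increasing sequence of compact convex sets $C_j$ having the same affine hull as $\operatorname{dom}f$. Let $\nu_j$ be $\pi_{f,a}$ conditioned on $C_j$. Then $\nu_j\to\pi_{f,a}$. The density of $\nu_j$ has the form (3.2) with

$$f_0=f-\langle a-b,\log x\rangle+\text{const},$$

which is continuous and convex on $C_j$ because $a\ge b$.

Choose also functions $V_j$ increasing pointwise to $V$, each the maximum of finitely many affine minorants of $V$. Since (3.1) has finite mass, every affine minorant has strictly negative coefficients. Hence the probability measure $\mu_j$ proportional to $z^{b-\mathbf 1}e^{V_j}dz$ has moments of all orders. Moreover $\mu_j\to\mu$ in total variation.

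By the first paragraph $\mu_j$ generates $\nu_j$, so Proposition 2 shows that $\mu$ generates $\pi_{f,a}$. Uniqueness follows from (2.2) and Proposition 1.

COROLLARY 1A. *Under the hypotheses of Theorem 1, let $X$ have law $\pi_{f,a}$. Then $\mu$ is carried to the law of $\log X$ by $\nabla\phi$, where $\phi$ is continuously differentiable on $P$ and both $\phi$ and $\sum z_k\log z_k-\phi$ are convex. In particular, $\nabla\phi$ is locally Lipschitz and (1.2) holds almost everywhere.*

*Proof.* Take $\phi=\phi_F$ and apply (2.2).

The theorem requires $a\in P$. For nondecreasing $f$, a change of variables gives a substitute at $a=0$. It applies, for instance, to the absolute values of the coordinates of a random vector whose density is log-concave and invariant under sign changes of the coordinates.

COROLLARY 1B. *Let $f\in\mathcal F$ be coordinatewise nondecreasing on $Q$, let $X$ have law $\pi_{f,0}$, and let $p>1$. Then $\Gamma_{(p-1)\mathbf 1}$ generates the law of $(X_1^{1/p},\dots,X_n^{1/p})$.*

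*Proof.* Here $\operatorname{dom}f$ has interior points. The law in question is thus $\pi_{f_p,(p-1)\mathbf 1}$, where $f_p(x)=f(x_1^p,\dots,x_n^p)$ on $Q$ and $f_p=+\infty$ elsewhere. The function $f_p$ is closed, convex, and finite somewhere in $P$. It grows superlinearly because $P$ meets $\operatorname{dom}f^*$. Hence $f_p\in\mathcal F$, and Theorem 1 applies.

Theorem 1 can also be read in terms of the trajectories $\zeta\to M_F(\zeta\alpha)$, $\sum\alpha_k=1$, studied in [10]. Let $a\in P$, and let $F$ correspond to $\mu=\Gamma_a$. Choose $\alpha$ from the Dirichlet law with parameter $a$, and stop the trajectory at an independent gamma variable $\zeta$ of shape $\sum a_k$. The point reached has exactly the law $\pi_{f,a}$.

**4. The exact range of the shape parameters.** We first settle the case $n=1$ by a classical argument on sign changes.

THEOREM 2. *Let $n=1$, $a\ge0$ and $b>0$. Then $\Gamma_b$ generates $\pi_{f,a}$ for every $f\in\mathcal F$ if and only if $b\le a+1$.*

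*Proof.* Suppose $M_F$ carries $\Gamma_b$ to $\Gamma_{a+1}$, which is $\pi_{f,a}$ for $f(x)=x$. By (2.2), both $M_F(z)$ and $z/M_F(z)=M_{F^*}(z)$ are nondecreasing. Hence $M_F(z)\ge c\min\{z,1\}$, where $c=M_F(1)$. It follows that $\Gamma_{a+1}((0,t))\le\Gamma_b((0,t/c))$ for $t<c$. Letting $t\downarrow0$ gives $b\le a+1$.

Conversely, let $b\le a+1$. A point mass is generated by using the indicator function of the point, so we may assume that $\pi_{f,a}$ has a density. Write this density as $x^{b-1}e^{-f_0(x)}$, with $f_0$ convex. Let $z(x)$ be the increasing mapping, from the interior of the support onto $P$, which carries $\pi_{f,a}$ to $\Gamma_b$.

We claim that $z(x)/x$ is nondecreasing. Otherwise there are $x'<x''$ and $y>0$ with $z(x')/x'>y>z(x'')/x''$. The function

$$\Delta(x)=\pi_{f,a}((0,x))-\Gamma_b((0,yx))$$

then vanishes at $0$ and at $+\infty$, and satisfies $\Delta(x')>0>\Delta(x'')$. Its density $x^{b-1}(e^{-f_0(x)}-\text{const}\cdot e^{-yx})$ must accordingly be positive, then negative, then positive. This is impossible, since the density is positive precisely on a strict level set of the convex function $f_0(x)-yx$.

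The pairs $(x,z(x)/x)$ thus form a monotone subset of $P\times P$. As $n=1$, they lie in graph $\partial F$ for some $F\in\mathcal F$. By (2.1), $M_F$ is the inverse of $z(\cdot)$, as required.

Taking products, we see that $\Gamma_{a+\mathbf 1}$ generates $\pi_{f,a}$ whenever $f$ is separable. Without separability, none of this extra range survives.

THEOREM 3. *Let $n\ge2$, $a\in Q$ and $b\in P$, and suppose that $b_k>a_k$ for some $k$. Then there exists $f\in\mathcal F$, finite and infinitely differentiable on $P$, such that $\Gamma_b$ does not generate $\pi_{f,a}$.*

Theorems 1 and 3 together establish (1.1). To prove Theorem 3 we prescribe the transport mapping and compute $f$ from it. Write $D_k=x_k\,\partial/\partial x_k$.

LEMMA 4. *Let $W$ be infinitely differentiable on $P$. Assume that each $D_kW$ is positive, that the matrix $(D_jD_kW)$ is positive definite, and that $W\ge c\sum x_k^p$ for some $c,p>0$. Put*

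$$\Lambda=\sum(b_k-1)\log D_kW+\log\det(D_jD_kW)-\sum(a_k+1)\log x_k,$$

$$f=\sum D_kW-\Lambda. \tag{4.1}$$

*If $f$ is convex on $P$ and $W$ is not, then the closure of $f$ belongs to $\mathcal F$ and $\Gamma_b$ does not generate $\pi_{f,a}$.*

*Proof.* The function $\widetilde W(u)=W(e^{u_1},\dots,e^{u_n})$ has positive definite Hessian, and $\widetilde W-\langle z,\cdot\rangle$ is coercive for each $z\in P$. Hence $x\to x\nabla W(x)$ is a diffeomorphism of $P$ onto $P$. Its inverse $S$ satisfies $\log S=\nabla\widetilde W^*$. By change of variables, $S$ carries $\Gamma_b$ to the measure with density $\text{const}\cdot x^ae^{-f(x)}$.

In particular this density is integrable, so $f$ has no nonzero direction of recession in $Q$. By [10, Proposition 2], this says that the closure of $f$ is in $\mathcal F$.

If some $M_F$ carried $\Gamma_b$ to $\pi_{f,a}$, Proposition 1 would give $M_F=S$. Then (2.1) would give $\nabla W(x)\in\partial F(x)$ throughout $P$, and $W$ would be convex.

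The idea of the construction is as follows. By (4.1), $f$ is the radial derivative of $W$ plus the logarithmic term $-\Lambda$. When $b_1>a_1$, this term can be made strictly convex in a direction along which the leading part of $W$ is flat. The radial derivative may then be slightly concave in that direction. Integrated along a sufficiently long ray, this concavity destroys the convexity of $W$.

*Proof of Theorem 3.* We may suppose that $\beta=b_1-a_1>0$. It suffices to produce a function $W$ as in Lemma 4 for $n=2$. Indeed, adding $x_k^p$ to $W$ for $k\ge3$ adds $px_k^p-(pb_k-a_k-1)\log x_k$ and a constant to $f$, and this is convex for large $p$. So let $n=2$.

We use the notations

$$H\phi=(x_jx_k\,\partial_j\partial_k\phi)=(D_jD_k\phi)-\operatorname{diag}(D_k\phi),$$

$$L_k[\zeta]=(b_k-1)\log\zeta+\log D_k\zeta-(a_k+1)\log x_k .$$

Thus $\phi$ is convex exactly when $H\phi\ge0$.

Three parameters $\delta,t_0,T$ will be introduced in Step 3. The positive constants $c,C$, and those implied by $O$, are independent of these parameters. We write $\phi=O_*(\varrho)$ at a point if $\phi$ and each of its iterated $D$-derivatives is $O(\varrho)$ there. The chain rule yields the following rule.

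(4.2) If $\phi=O_*(\varrho)$ and $\phi\ge c\varrho$, then $H\log\phi=O(1)$. If also $\tilde\phi-\phi=O_*(\eta\varrho)$ with $\eta$ small, then $H\log\tilde\phi-H\log\phi=O(\eta)$.

*Step 1: a function of $x_2$ alone.* Fix an integer $q\ge2$ with $qb_2\ge a_2+3$, and put

$$\kappa(x_2)=K\int_0^{x_2}\Big(\frac{\xi}{1+\xi}\Big)^{q-1}d\xi,\qquad U(x_2)=\int_0^{x_2}\kappa(\xi)\frac{d\xi}{\xi}.$$

Both $\kappa$ and $D_2\kappa$ are comparable to $K\min\{x_2,x_2^q\}$, and $\kappa=O_*(\kappa)$. Regarding $H$ here as a scalar, we have

$$H\kappa=K(q-1)\big(x_2/(1+x_2)\big)^q .$$

The function $-HL_2[\kappa]$ is bounded and independent of $K$. As $x_2\downarrow0$ it tends to $qb_2-a_2-1\ge2$, because $\kappa/x_2^q$ and $D_2\kappa/x_2^q$ extend smoothly and positively to $0$. We can therefore fix $K$ so large that

$$H(\kappa-L_2[\kappa])\ge1\quad\text{for all }x_2>0. \tag{4.3}$$

Also

$$HU=\int_0^{x_2}\xi\kappa''(\xi)\,d\xi\le Kq\log(1+x_2). \tag{4.4}$$

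*Step 2: three homogeneous functions.* Fix $p\ge q$ and $0<\theta<1/2$ such that

$$pb_1\ge a_1+1,\qquad\Big(\frac{(p-1)\theta}{1+(p-1)\theta}\Big)^2\ge1-\frac\beta4,\qquad 32Kqp\theta^2<\beta. \tag{4.5}$$

For example, take $\theta=p^{-2/3}$ with $p$ large. Put

$$x^0=(\theta^{1/p},(1-\theta)^{1/p}),\qquad r(x)=\theta\frac{x_1}{x_1^0}+(1-\theta)\frac{x_2}{x_2^0},\qquad v=\Big(x_1^0,\,-\frac{\theta x_2^0}{1-\theta}\Big).$$

The linear function $r$ satisfies $r(x^0)=1$ and $r(v)=0$. Written without an argument, $r$ means $r(x)$.

Let $G_0=x_1^p+x_2^p$ and $s=G_0/r^p$. By Jensen's inequality $s\ge1$, with equality on the ray through $x^0$. On the coordinate axes $s\ge(1-\theta)^{1-p}$. Fix $1<s_1<s_2<(1-\theta)^{1-p}$, and define the cones $\Sigma_i=\{x\in P\mid s\le s_i\}$. On $\Sigma_2$ the quantities $x_1$, $x_2$ and $r$ are comparable.

Choose a smooth convex function $m$ which is constant near $1$ and satisfies $m(s)=s$ for $s\ge s_1$. Put $G_1=r^pm(s)$. Then $G_1=G_0$ outside $\Sigma_1$, while $G_1$ is a constant multiple of $r^p$ near the ray through $x^0$. For $s\ge1$ we have $0\le m'\le1$ and $m-sm'\ge1-m'$. Moreover,

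$$\nabla G_1=m'\nabla G_0+(m-sm')\nabla r^p,$$

$$\nabla^2G_1=m'\nabla^2G_0+(m-sm')\nabla^2r^p+r^pm''\,\nabla s\otimes\nabla s .$$

Writing $\partial_u$ for differentiation along a vector $u\in R^2$, we obtain on $\Sigma_2$

$$D_kG_i\ge cr^p,\qquad\partial_u^2G_0\ge cr^{p-2}|u|^2,\qquad\partial_u^2G_1\ge cr^{p-2}r(u)^2. \tag{4.6}$$

Next choose the real number $c_0$ so that

$$L_1[D_1G_1]-(\beta/4)\log x_1-c_0\log r$$

is homogeneous of degree zero. Multiply this function by a smooth function of $s$ which is $1$ near $\Sigma_1$ and $0$ outside $\Sigma_2$, and call the product $h$. Since $r(v)=0$,

$$\partial_v^2\big(h-L_1[D_1G_1]\big)=(\beta/4)(x_1^0/x_1)^2\ge cr^{-2}\quad\text{on }\Sigma_1. \tag{4.7}$$

Near $x^0$, direct computation gives

$$L_1[D_1G_1]=(\beta-1)\log x_1+\log\big(r+(p-1)\theta x_1/x_1^0\big)+(\text{a function of }r).$$

It follows from (4.5) that

$$\partial_v^2h(x^0)=1-\beta-\Big(\frac{(p-1)\theta}{1+(p-1)\theta}\Big)^2+\frac\beta4\le-\frac\beta2. \tag{4.8}$$

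*Step 3: definition of $W$.* We shall take first $\delta$ small, then $t_0$ large, and finally $T$ large. In particular we require $T>t_1:=t_0+1+1/\delta$, and $te^{-pt}\le\delta$ for $t\ge t_0\ge1$.

Fix a smooth $\sigma:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the following functions of $t=\log r$:

$$\chi(t)=\sigma(t-t_0),\qquad\omega(t)=1-\sigma(\delta(t-t_0-1))+\sigma(\delta(t-T)),$$

$$\bar\chi(t)=\int_{-\infty}^t\chi(\xi)\,d\xi,\qquad w(t)=p\int_0^\infty e^{-p\xi}\omega(t-\xi)^2\,d\xi .$$

Thus $\omega=1$ outside $(t_0+1,T+1/\delta)$, and $\omega=0$ on $[t_1,T]$. The derivatives of $\omega$ and $w$, and the difference $w-\omega^2$, are $O(\delta)$.

Let $N=e^{2pT}$, write $\kappa_N(x)=\kappa(Nx_2)$, and define

$$G=G_1+w(G_0-G_1)+\bar\chi h,\qquad W=U(Nx_2)+G .$$

Note that (4.3) holds for $\kappa_N$ as well. Since $w'+pw=p\omega^2$, formula (4.1) becomes

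$$f=\kappa_N+pE+\chi h-\Lambda,\qquad\text{where }E=G_1+\omega^2(G_0-G_1). \tag{4.9}$$

Outside the set $\Omega=\Sigma_2\cap\{t\ge t_0\}$ we have $G=G_0$. At a point of $\Omega$, compare $G$ with the convex function $(1-\omega^2)G_1+\omega^2G_0$, holding $\omega$ constant at its value at that point. The difference is $O_*(\delta r^p)$ there. Using (4.6) and $(D_jD_k\phi)=H\phi+\operatorname{diag}(D_k\phi)$, we conclude that for small $\delta$ the following hold on $\Omega$:

$$G=O_*(r^p),\qquad G\ge cr^p,\qquad D_kG\ge cr^p,\qquad(D_jD_kG)\ge cr^pI, \tag{4.10}$$

$$G-G_1=O_*\big((\omega^2+\delta)r^p\big). \tag{4.11}$$

Hence $W$ satisfies the positivity and growth hypotheses of Lemma 4.

*Step 4: $W$ is not convex.* Consider the point $x=e^Tx^0$. Both $r$ and $G_1$ are locally constant along $v$ there. By homogeneity,

$$r^2\partial_v^2W=\Big(\frac\theta{1-\theta}\Big)^2(HU)(Nx_2)+w(T)e^{pT}\partial_v^2G_0(x^0)+\bar\chi(T)\,\partial_v^2h(x^0).$$

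We have $w(T)e^{pT}\le e^{pt_1}$, $\bar\chi(T)\ge T-t_0-1$, and $\log(1+Nx_2)\le4pT$. By (4.4) and (4.8), the right side is at most

$$(16Kqp\theta^2-\beta/2)\,T+(\text{a quantity independent of }T).$$

By (4.5), this is negative for large $T$.

*Step 5: $f$ is convex.* We verify $Hf\ge0$ in three cases.

*Case 1: $x\notin\Omega$.* Near such a point,

$$f=\big[px_1^p-(pb_1-a_1-1)\log x_1\big]+\big[\zeta-L_2[\zeta]\big]+\text{const},\qquad\zeta=\kappa_N+px_2^p .$$

The first bracket is convex by (4.5). Since $\zeta=O_*(\zeta)$ and $D_2\zeta\ge c\zeta$, rule (4.2) gives $HL_2[\zeta]=O(1)$. Also $H\zeta\ge p^2(p-1)x_2^p$. The second bracket is therefore convex for $x_2\ge x_*$, where $x_*$ is independent of $N$.

For $x_2\le x_*$ we have $x_2^p=O(\kappa_N/N)$, because $p\ge q$. Then (4.2) and (4.3) give $H(\zeta-L_2[\zeta])\ge1-O(1/N)$, which is positive for large $T$.

*Case 2: $x\in\Omega$, and either $x\notin\Sigma_1$ or $t\notin[t_0+1,T+1/\delta]$.* We have

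$$D_1W=D_1G,\qquad D_2W=\kappa_N+D_2G,\qquad\det(D_jD_kW)=D_1^2G\cdot D_2\kappa_N+\det(D_jD_kG). \tag{4.12}$$

By (4.10), these three functions are comparable on $\Omega$ to $r^p$, $Nr+r^p$ and $r^p(Nr+r^p)$, respectively, and are $O_*$ of the same quantities. Hence $H\Lambda=O(1)$. Also $H(\chi h)=O(1)$ and $H\kappa_N\ge0$. In the present case $E=G_0$ near $x$. So (4.9) gives $Hf\ge(cr^p-C)I$, which is positive when $t_0$ is large.

*Case 3: $x\in\Sigma_1$ and $t_0+1\le t\le T+1/\delta$.* Here $\chi=1$ and

$$r^p/(Nr)\le\eta:=e^{p/\delta-pT}.$$

Applying (4.2) to (4.12), we find that

$$H\Lambda=HL_1[D_1G]+HL_2[\kappa_N]+O(\eta).$$

Put $E_1=h-L_1[D_1G]$. Then (4.3) and (4.9) give $Hf\ge H(pE+E_1)-C\eta I$. Since $\eta\to0$ as $T\to\infty$, it suffices to prove that

$$r^2\partial_u^2(pE+E_1)\ge c|u|^2\qquad\forall u\in R^2. \tag{4.13}$$

Observe that $|\partial_u(\omega^2)|\le C\delta\omega|r(u)|/r$ and $|\partial_u^2(\omega^2)|\le C\delta\,r(u)^2/r^2$. Together with (4.6), these estimates yield

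$$r^2\partial_u^2E\ge r^p\big\{c(\omega^2|u|^2+r(u)^2)-C\delta\omega|u||r(u)|-C\delta\,r(u)^2\big\}.$$

Thus for small $\delta$,

$$r^2\partial_u^2E\ge cr^p\big(\omega^2|u|^2+r(u)^2\big). \tag{4.14}$$

On the other hand, $r^2\nabla^2E_1=O(1)$ by (4.10). By (4.7), (4.11) and (4.2), there is a constant $\omega_0>0$ such that, for small $\delta$, we have $r^2\partial_v^2E_1\ge c$ wherever $\omega\le\omega_0$. At such points, writing $u=\alpha v+r(u)x^0$, we get

$$r^2\partial_u^2E_1\ge c\alpha^2-C|\alpha||r(u)|-Cr(u)^2 .$$

After a change of constants this implies

$$r^2\partial_u^2E_1\ge c|u|^2-C\big(\omega^2|u|^2+r(u)^2\big). \tag{4.15}$$

Where $\omega>\omega_0$, inequality (4.15) holds as well after enlarging $C$, since $r^2\nabla^2E_1$ is bounded.

Finally, $r^p\ge e^{pt_0}$, so (4.14) and (4.15) imply (4.13) when $t_0$ is large. Thus $f$ is convex, and Lemma 4 gives the theorem.

**5. Passage to Moreau's proximation.** McLinden showed that for $n\ge2$ the logarithmic change of variables does not identify his theorem with Moreau's [10, §6]. A magnification about the point $\mathbf 1$ does, however, lead from Theorem 1 to its Gaussian counterpart. The statement below is Caffarelli's [2]; we include the deduction to show that Theorem 1 contains it.

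THEOREM 4 (Caffarelli). *Let $\varphi$ be a closed proper convex function whose domain has interior points. The probability measure $\nu$ with density proportional to $\exp\{-\varphi(u)-\frac12|u|^2\}$ is the image of $N(0,I)$ under $\operatorname{prox}_\Phi$ for some closed proper convex $\Phi$.*

*Proof.* Fix $(u^0,v^0)\in\operatorname{graph}\partial\varphi$. For a positive integer $m$, put

$$a=m^2\mathbf 1,\qquad f(x)=\varphi(m(x-\mathbf 1))+m^2\sum x_k .$$

The graph of $\partial f$ contains $(\mathbf 1+u^0/m,\ m^2\mathbf 1+mv^0)$, so $f\in\mathcal F$ for large $m$. Let $Z$ have law $\Gamma_a$. By Theorem 1 there is $F\in\mathcal F$ such that $X=M_F(Z)$ has law $\pi_{f,a}$. Set

$$U_m=m(X-\mathbf 1),\qquad W_m=(Z-m^2\mathbf 1)/m .$$

By the central limit theorem, $W_m$ converges in law to $N(0,I)$. The density of $U_m$ on $\{u_k>-m\ \forall k\}$ is proportional to

$$\exp\Big\{-\varphi(u)+\sum\big(m^2\log(1+u_k/m)-mu_k\big)\Big\}.$$

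Each summand tends to $-u_k^2/2$. For $m\ge m_0$ it is at most $-u_k^2/(2+2|u_k|/m_0)$. Taking $m_0>2\max|v_k^0|$, we conclude by dominated convergence that $U_m$ converges in law to $\nu$. Along a subsequence, $(U_m,W_m)$ therefore converges in law to a pair $(U,W)$ with these marginals.

By (2.1), $(X,Z/X)\in\operatorname{graph}\partial F$. Translations and positive scalings of the two factors preserve cyclic monotonicity. Hence the law of

$$\Big(U_m,\ \frac{Z/X-m^2\mathbf 1}{m}\Big)=\Big(U_m,\ \frac{W_m-U_m}{\mathbf 1+U_m/m}\Big)$$

has cyclically monotone support. The same is true of the limit $(U,W-U)$, since every point in the support of a weak limit is a limit of points from the approximating supports.

By [14, Theorem 24.8], there is a closed proper convex $\Phi$ such that $W-U\in\partial\Phi(U)$ almost surely. This says that $U=\operatorname{prox}_\Phi(W)$.

## REFERENCES

1. B. Ammari and A. Figalli, *A dimension-free interpolation of Caffarelli's contraction theorem*, arXiv:2605.24443 (2026).

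2. L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys., **214** (2000), 547–563.

3. S. Chewi and A.-A. Pooladian, *An entropic generalization of Caffarelli's contraction theorem via covariance inequalities*, arXiv:2203.04954 (2022).

4. M. Fathi, N. Gozlan and M. Prod'homme, *A proof of the Caffarelli contraction theorem via entropic regularization*, Calc. Var. Partial Differential Equations, **59** (2020), article 96.

5. N. Gozlan and M. Sylvestre, *Global regularity estimates for optimal transport via entropic regularisation*, arXiv:2501.11382 (2025).

6. A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., **31** (2006), 253–266.

7. Y.-H. Kim and E. Milman, *A generalization of Caffarelli's contraction theorem via (reverse) heat flow*, Math. Ann., **354** (2012), 827–862.

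8. P. López-Rivera, *A Bakry-Émery approach to Lipschitz transportation on manifolds*, Potential Anal., **62** (2025).

9. R. J. McCann, *Existence and uniqueness of monotone measure-preserving maps*, Duke Math. J., **80** (1995), 309–323.

10. L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. Math., **88** (1980), 101–161.

11. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, **93** (1965), 273–299.

12. M. A. Newton and A. E. Raftery, *Approximate Bayesian inference with the weighted likelihood bootstrap*, J. Roy. Statist. Soc. Ser. B, **56** (1994), 3–48.

13. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), **34** (1973), 335–343.

14. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

15. L. Rüschendorf, *Convergence of the iterative proportional fitting procedure*, Ann. Statist., **23** (1995), 1160–1174.
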